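# A short proof of weak NP-hardness for the 0–1 Time-Bomb Knapsack Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the 0–1 Time-Bomb Knapsack Problem, the profit of a packing is collected only if none of its items explodes. For integer weights and profits and rational probabilities, Monaci, Pike-Burke and Santini showed that the problem is weakly $\mathcal{NP}$-hard. Their pseudo-polynomial algorithm splits the knapsack in two, runs a different dynamic program on each part, and searches for the best combination. We prove the theorem with one recursion that computes the expected profit directly and treats all items alike. One further identity recovers their running time, which is independent of the profits of the items that cannot explode. We also shorten their proof that the continuous relaxation can be arbitrarily bad.

*Keywords:* knapsack problem, stochastic optimisation, dynamic programming, computational complexity

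## 1. Introduction

The 0–1 Knapsack Problem (01-KP) asks for a most profitable set of items whose total weight is within a given capacity. It is a standard example of a *weakly* $\mathcal{NP}$-hard problem, that is, an $\mathcal{NP}$-hard problem that admits a pseudo-polynomial algorithm. The algorithm is Bellman's recursion [2], which decides whether to pack the last item and then solves a smaller problem of the same kind.

Monaci, Pike-Burke and Santini [6] introduced the **0–1 Time-Bomb Knapsack Problem** (01-TB-KP), in which a packed item may explode and cancel the entire profit. Their motivating examples are the shipment of hazardous goods and the hosting of vulnerable applications on a shared server. Their main theoretical result, Theorem 4.3, states that this problem is also weakly $\mathcal{NP}$-hard. Hardness is inherited from the 01-KP, so the substance of the theorem is the pseudo-polynomial algorithm, which they assemble from three components.

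We show that Bellman's argument suffices once the knapsack is allowed to start with some profit already inside. Packing an item then increases this initial profit and multiplies the objective by a constant. What remains is again a smaller problem of the same kind.

Section 2 defines the problem and reviews earlier work. Section 3 treats the continuous relaxation and is independent of the rest. Section 4 proves the main theorem, and Section 5 compares the proof with the original one. Our contributions are as follows:

- We prove weak $\mathcal{NP}$-hardness, for integer weights and profits and rational probabilities, with a single recursion (Theorem 4.1).
- We show that this recursion attains the running time obtained in [6] (Theorem 4.2).
- We derive Theorem 3.2 of [6], including the exact gap computed in its proof, from one application of the inequality of arithmetic and geometric means (Theorem 3.1).

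The results themselves are due to [6]. Our proofs use no statement from that paper.

## 2. Problem definition

An instance consists of a positive integer capacity $c$ and items $1,\dots,n$. Item $j$ has a positive integer weight $w_j$ and a positive integer profit $p_j$. It explodes, independently of the others, with rational probability $q_j\in[0,1)$, and we put $\pi_j=1-q_j$. The items in $T=\{j:\pi_j<1\}$ are *time-bombs* and the others are *deterministic*. We write $t=|T|$ and $P=\sum_{j=1}^n p_j$.

For a set $S$ of items, let

$$
w(S)=\sum_{j\in S}w_j,\qquad p(S)=\sum_{j\in S}p_j,\qquad \pi(S)=\prod_{j\in S}\pi_j,
$$

with $\pi(\emptyset)=1$. The set is *feasible* if $w(S)\le c$. The 01-TB-KP is to find a set attaining

$$
z^*=\max\big\{\,p(S)\,\pi(S)\ :\ S\subseteq\{1,\dots,n\},\ w(S)\le c\,\big\}. \tag{1}
$$

Its decision version asks whether $z^*\ge K$ for a given rational $K$.

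The only complexity result our proofs need is the $\mathcal{NP}$-completeness of Subset Sum [4, problem SP13]: given positive integers $a_1,\dots,a_n$ and $b$, decide whether $\sum_{j\in S}a_j=b$ for some $S\subseteq\{1,\dots,n\}$.

### 2.1. Related problems

Goldberg and Rudolf [5] study (1) without the capacity constraint. They prove $\mathcal{NP}$-hardness and give an approximation scheme. Their exact algorithm tabulates the highest survival probability for each total profit and then scans the table. Nithyanand et al. [8] distribute self-destructing objects among several handlers, and their dynamic program records a profit and a survival probability for each handler. For the 01-TB-KP itself, Montemanni and Smith [7] develop algorithms based on partial linearisations of the model.

Two earlier ideas are close to our recursion. In the burglar problem of optimal stopping (see, e.g., Ferguson [3]), one failure forfeits all past gains, and the accumulated gain serves as the state. We borrow this choice of state. Agnetis et al. [1, Section 6] select unreliable jobs by a backward recursion in which, as in ours, the success probability multiplies the value of the remaining problem. In their model, earlier rewards survive a failure and need not be recorded.

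## 3. Upper bound from the continuous relaxation

The continuous relaxation considered in [6] has value

$$
\bar z=\max\Big\{f(x)\ :\ x\in[0,1]^n,\ \sum_{j=1}^n w_jx_j\le c\Big\},
\qquad
f(x)=\Big(\sum_{j=1}^n p_jx_j\Big)\prod_{j=1}^n(1-q_jx_j).
$$

The ratio $\bar z/z^*$ is shown there to be unbounded by differentiating $f$ on instances with identical items and solving the stationarity equations. The same instances can be handled without calculus.

**Theorem 3.1.** *Let $n\ge1$, $c\ge n$ and $\frac12\le q<1$. If $p_j=w_j=1$ and $q_j=q$ for all $j$, then*

$$
\frac{\bar z}{z^*}=\frac{1}{q(1-q)}\Big(\frac{n}{n+1}\Big)^{n+1}.
$$

*In particular, for every fixed $n$, the ratio tends to infinity as $q\to1$.*

*Proof.* A set of $k\ge1$ items has value $k(1-q)^k\le k2^{1-k}(1-q)\le 1-q$, with equality for $k=1$. Thus $z^*=1-q$.

Next, $qf(x)$ is the product of the $n+1$ non-negative numbers

$$
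q\sum_{j=1}^n x_j,\quad 1-qx_1,\quad\dots,\quad 1-qx_n,
$$

whose sum is $n$. The inequality of arithmetic and geometric means gives $qf(x)\le\big(\frac{n}{n+1}\big)^{n+1}$. Equality holds when every $x_j$ equals $\frac{1}{q(n+1)}$, and this point is feasible because $q(n+1)\ge1$ and $c\ge n$. □

## 4. Exact algorithm

### 4.1. Dynamic programming

Suppose that the knapsack already holds a profit $v$, that its residual capacity is $d$, and that items $1,\dots,j$ are still available. For integers $0\le j\le n$, $0\le d\le c$ and $v\ge0$, define the value of the *state* $(j,d,v)$ as

$$
z_j(d,v)=\max\big\{\,\big(v+p(S)\big)\,\pi(S)\ :\ S\subseteq\{1,\dots,j\},\ w(S)\le d\,\big\}. \tag{2}
$$

Then $z_0(d,v)=v$ and $z^*=z_n(c,0)$. For $j\ge1$ we have

$$
\boxed{\,z_j(d,v)=\max\big\{\,z_{j-1}(d,v),\ \ \pi_j\,z_{j-1}(d-w_j,\,v+p_j)\,\big\}\,} \tag{3}
$$

where the second term is omitted if $w_j>d$. Indeed, the first term is the maximum in (2) over the sets that omit $j$. The other sets have the form $S'\cup\{j\}$ with $S'\subseteq\{1,\dots,j-1\}$ and $w(S')\le d-w_j$. Such a set has value $\pi_j\cdot\big(v+p_j+p(S')\big)\pi(S')$, and maximising over $S'$ gives the second term.

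**Theorem 4.1.** *The 01-TB-KP, with integer weights and profits and rational probabilities, is weakly $\mathcal{NP}$-hard: it can be solved in pseudo-polynomial time, and its decision version is $\mathcal{NP}$-complete.*

*Proof.* Evaluate $z_n(c,0)$ by (3), storing each value the first time it is computed. In every state $(j,d,v)$ reached, $v$ is the profit of the items packed on the way, which form a feasible subset of $\{j+1,\dots,n\}$. Hence at most $(n+1)(c+1)(P+1)$ states are evaluated, each with $O(1)$ arithmetic operations. By (2), each value is an integer of at most $P$ multiplied by at most $n$ of the rationals $\pi_i$, so its encoding length is polynomial. Following the maximising terms of (3) from $(n,c,0)$ yields an optimal set.

The decision version is in $\mathcal{NP}$ because $w(S)$ and $p(S)\pi(S)$ can be computed in polynomial time for a given $S$. For hardness, map an instance of Subset Sum to $p_j=w_j=a_j$, $\pi_j=1$ and $c=K=b$. Then $z^*\ge K$ exactly when some subset sums to $b$. □

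### 4.2. Running time

The proof in [6] gives more than the theorem states: its operation count involves only the profits of the time-bombs. As in that paper, let $U$ be a given integer with $p(R)\le U$ for every feasible $R\subseteq T$. One may always take $U=p(T)$.

**Theorem 4.2.** *An instance as defined in Section 2 can be solved with $O(nc+tcU)$ arithmetic operations on numbers of polynomial length. In particular, if $T\ne\emptyset$ and $p_{\max}=\max_{j\in T}p_j$, then $O(n^2c\,p_{\max})$ operations suffice.*

*Proof.* Number the items so that $1,\dots,m$ are the deterministic ones, where $m=n-t$. For $j\le m$, every set in (2) has $\pi(S)=1$, so

$$
z_j(d,v)=v+z_j(d,0). \tag{4}
$$

Proceed as in Theorem 4.1, but use (4) whenever a state with $j\le m$ and $v>0$ is requested. Then (3) is applied to at most $m(c+1)$ states with $j\le m$. In a state with $j>m$, the items packed on the way form a feasible subset of $T$, so $v\le U$. There are at most $t(c+1)(U+1)$ such states. This proves the first bound, and the choice $U=p(T)\le n\,p_{\max}$ gives the second. □

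Algorithm 1 is the complete procedure. Line 3 is needed only for Theorem 4.2.

**Algorithm 1.** The call Z(n, c, 0) returns $z^*$. The table M is initially empty.

```
1  function Z(j, d, v)
2    if j = 0 then return v
3    if j ≤ m and v > 0 then return v + Z(j, d, 0)          ▷ Identity (4)
4    if M[j,d,v] is empty then
5      a ← Z(j−1, d, v)                                     ▷ Omit item j
6      if w_j ≤ d then
7        a ← max{a, π_j · Z(j−1, d−w_j, v+p_j)}             ▷ Pack item j
8      M[j,d,v] ← a
9    return M[j,d,v]
```

**Observation.** Unless $\mathcal P=\mathcal{NP}$, no algorithm solves the 01-TB-KP in time polynomial in $c$ and the input length, as Bellman's recursion does for the 01-KP. Indeed, with $w_j=1$ and $c=n$, the task is to maximise $p(S)\pi(S)$ over all sets of items, which is $\mathcal{NP}$-hard [5, Proposition 5]. In this sense, the argument $v$ cannot be dispensed with.

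## 5. Comparison of the proofs

To our knowledge, [6] contains the only earlier proof of Theorem 4.1. Table 1 lists what each argument needs for the pseudo-polynomial algorithm. The hardness part is the standard one in both.

| | Proof in [6] | Section 4 |
|---|---|---|
| Quantities computed | Best survival probability and best deterministic profit | Best expected profit |
| Recursions to justify | Two | One |
| States with no solution | Need a convention | None, since $S=\emptyset$ is always allowed |
| Division of the capacity | All divisions are tried | None |
| Optimal value | Maximum over all divisions and profit levels | The single entry $z_n(c,0)$ |
| Two kinds of items | Distinguished throughout | Distinguished only for Theorem 4.2 |
| Operations | $O(nc+tcU)$ | $O(nc+tcU)$ |

*Table 1: Ingredients of the two proofs.*

One could also shorten the proof in [6] by placing all items in its table of survival probabilities, which amounts to adding a capacity index to the table of [5]. That argument still needs the auxiliary quantity, a convention for unattainable profits, and a final scan with its own justification. Its table also grows with the deterministic profits, so it does not give Theorem 4.2.

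The simplification here comes from what is stored. Our states are indexed by an item, a capacity and a profit, as in [6], but their value is the objective function itself. Correctness therefore follows from (3) alone, with nothing left to combine. The deterministic items need no algorithm of their own, because (3) and (4) together reduce to Bellman's recursion on them. We claim no improvement in running time.

## 6. Conclusions

Allowing an initial profit in the knapsack makes the 01-TB-KP closed under packing or discarding an item. This yields its weak $\mathcal{NP}$-hardness from one recursion and, with identity (4), the running time of [6]. Algorithm 1 visits only reachable states. Whether this eases the memory limitations reported for dynamic programming in [6] is a question for computational study.
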